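\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mT}{{\mathcal T}}
\newcommand{\mU}{{\mathcal U}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bF}{{\mathbb F}}

\title{Safe capacity upgrades and weighted $\alpha$-fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose every link of a network is made faster by the same factor. Under a weighted $\alpha$-fair allocation each flow gains exactly this factor. Borst, Walton and Zwart showed, in several settings, that no other utility maximizing allocation behaves in this way. We remove both the utility function and the exact scaling from the hypotheses.

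We consider allocation rules that are defined on all finite networks and are efficient, consistent and unaffected by non-binding links. Under such a rule, either every rate scales exactly with capacity, or arbitrarily small uniform upgrades can leave a flow with an arbitrarily small fraction of its rate. Among rules that starve no flow, the first alternative holds precisely for weighted $\alpha$-fairness, $0<\alpha\leq\infty$. If we only exclude strict priority on a single link, there is exactly one further family, whose members maximize throughput first.

We also prove two results on utility maximization. If marginal utilities vanish at infinity and the utilities are not weighted $\alpha$-fair, a uniform upgrade can reduce total throughput by any factor. If all flows share one utility function, up to weights, we determine when the allocation has a scaling limit on every network, and we list the limits.
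\end{abstract}

\section{Introduction}
A congestion control protocol stays in service through many generations of hardware. The least we can ask of it is that nobody suffers badly when all links become faster together. Which protocols give such a guarantee?

The weighted $\alpha$-fair allocations of Mo and Walrand \cite{MW} do, since their rates are proportional to capacity. Borst, Walton and Zwart \cite{BWZ} proposed a converse: a protocol that copes with relative changes in capacity has to be weighted $\alpha$-fair. They proved this in several settings, under two hypotheses. The protocol maximizes a sum of concave utility functions, as in Kelly, Maulloo and Tan \cite{KMT}, and it scales exactly. Both hypotheses are strong. Max-min fairness is not of the first form, and an operator would presumably accept a protocol that scales only roughly.

This paper shows that neither hypothesis is needed for a protocol that must work on every network. We study allocation rules with three properties: they waste no bandwidth, they ignore non-binding links, and they treat a flow as they would treat constant cross traffic of the same rate. We call these rules \emph{coherent}. They include the equilibria of end-to-end feedback protocols, in the sense of Section \ref{sec:net}, whenever these equilibria exist and are unique.

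Our principal result is a dichotomy. A coherent rule either scales exactly or, for every $\epsilon>0$, there is a network on which multiplying all capacities by some factor between $1$ and $1+\epsilon$ leaves a flow with less than $\epsilon$ times its former rate. We then list the coherent rules that scale exactly and give no strict priority on a single link. They are the weighted $\alpha$-fair rules, $0<\alpha\leq\infty$, and a second family, indexed by $-\infty\leq\alpha\leq\infty$, which applies fairness only among allocations of maximum throughput. The second family starves some flows. Thus \emph{a coherent rule that starves no flow, and guarantees each flow some fixed fraction of its rate after a small uniform upgrade, is weighted $\alpha$-fair or weighted max-min fair}.

Tang, Wang and Low \cite{TWL} found that, under $\alpha$-fairness, adding the same amount to every capacity can lower total throughput, whereas a proportional increase raises it. We show that the last conclusion depends entirely on $\alpha$-fairness. For any other utilities whose slopes vanish at infinity, a proportional increase can lower total throughput by any factor. Scale invariance is also a standing assumption in fluid models of bandwidth sharing, see Gromoll and Williams \cite{GW}. For a common utility function we prove that the two families above are exactly the possible scaling limits, and we find their domains of attraction.

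The closest axiomatic work is in economics. Lensberg \cite{Le} showed that Pareto optimal, continuous and consistent solutions to bargaining problems maximize an additively separable function. Separability, continuity and scale independence of a welfare ordering are known to give power functions \cite{Mo}, and Lan et al.\ \cite{LKCS} give axioms for fairness measures in networks. These results start from general convex feasible sets or from a ranking of all allocations. We observe only the rates chosen on networks with $0$--$1$ routing matrices, and we assume no continuity. Our preliminary construction of marginal utilities belongs to this tradition, and its use of linear programming duality follows the revealed preference method of Afriat \cite{Af}. We know of no earlier derivation of exact scaling from a bound on losses. All our hypotheses quantify over all networks, so we make no claim about the conjecture in \cite{BWZ} on a single fixed topology.

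We proceed as follows. Section \ref{sec:net} defines networks and coherent rules, and Section \ref{sec:util} attaches marginal utilities to these rules. Section \ref{sec:defs} defines the scaling properties and the two families. Section \ref{sec:safe} proves the dichotomy and Section \ref{sec:class} proves the classification. Section \ref{sec:through} treats total throughput and Section \ref{sec:limits} treats scaling limits.

\section{Network Structure}\label{sec:net}
Fix a nonempty set $\mT$ of \emph{types}. A type records whatever distinguishes a flow apart from its route, such as its round-trip time or service class. A \emph{network} $N$ has a finite set of flows $\mR$ with types $\tau(r)\in\mT$, a finite set of links $\mJ$ with capacities $C_j\geq0$, and a $0$--$1$ matrix $A$, where $A_{jr}=1$ if flow $r$ uses link $j$. Each flow uses at least one link, and several flows may have the same route. The feasible rates are
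\[
\mC(N)=\{x\in\bR_+^{\mR}:Ax\leq C\}.
\]
We write $aN$ for $N$ with all capacities multiplied by $a>0$, and we let $\|x\|=\sum_r|x_r|$.

An \emph{allocation rule} chooses a vector $\Lambda(N)\in\mC(N)$ for every network, in a way that does not depend on the names of flows and links. The rule may depend on types.

\begin{definition}
A rule is \emph{coherent} if, for every network $N$ with $x=\Lambda(N)$, the following hold.
\begin{itemize}
\item[(A1)] \emph{Efficiency.} Every flow uses a link $j$ that is full, i.e., $(Ax)_j=C_j$.
\item[(A2)] \emph{Non-binding links.} If we add a link whose capacity constraint is satisfied by $x$, the allocation remains $x$.
\item[(A3)] \emph{Consistency.} If we delete a flow $r$ and subtract $x_r$ from the capacity of each link it used, the other flows keep their rates.
\end{itemize}
\end{definition}

Here (A2) is a form of Nash's independence axiom \cite{Na}, and (A3) is a form of the stability axiom in \cite{Le}.

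These properties are natural for feedback protocols. Suppose a link with spare capacity is silent, while a full link may send a signal of any kind. Suppose that whether a flow is at rest depends only on its type, its rate and the collection of signals on its route, and that a flow receiving no signal is not at rest. Call a feasible $x$ an equilibrium if some choice of signals puts all flows at rest. An equilibrium satisfies (A1), and it remains an equilibrium after the changes in (A2) and (A3). So a protocol with exactly one equilibrium on each network defines a coherent rule. Uniqueness is a real restriction, see \cite{TWLC}.

\section{Network Utility}\label{sec:util}
Our proofs compare the marginal utilities of flows. Under max-min fairness a slower flow is infinitely more important than a faster one, so we let marginal utilities lie in an ordered field $\bF\supseteq\bR$. For $p,p'\in\bF$ we write $p\ll p'$ if $n|p|<p'$ for every positive integer $n$, and $p\approx p'$ if $p-p'\ll1$. If $|p|$ is bounded by a real number, then $p\approx\operatorname{st}p$ for a unique real number $\operatorname{st}p$.

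\begin{definition}
Positive, strictly decreasing functions $g_t:(0,\infty)\to\bF$, $t\in\mT$, \emph{support} a rule $\Lambda$ if, whenever $x=\Lambda(N)$, $z\neq0$ and $x+z\in\mC(N)$,
\begin{equation}\label{support}
\sum_{r:z_r\neq0}z_r\,g_{\tau(r)}(x_r+z_r/2)<0.
\end{equation}
\end{definition}

A supported rule is efficient. For the basic example, let each $U_t$ be increasing, differentiable and strictly concave on $(0,\infty)$, with $U_t(0)=U_t(0+)\geq-\infty$. We call these \emph{utility functions}. The rule that maximizes $\sum_rU_{\tau(r)}(x_r)$ over $\mC(N)$, omitting flows on links of capacity zero, is supported by $g_t=U_t'$ with $\bF=\bR$.

\begin{proposition}\label{prop:support}
Every coherent rule is supported by some functions $g_t$.
\end{proposition}
\begin{proof}
We use three simple facts.
\begin{itemize}
\item[(a)] If $N$ and $N'$ have the same flows, and the allocation of each is feasible for the other, then the allocations are equal. Indeed, by (A2), both equal the allocation of the network having the links of both.
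\item[(b)] On a disjoint union of networks the rule acts on each part separately, by (A3) and (A2).
\item[(c)] Flows of one type on a single link divide its capacity equally, by symmetry and (A1).
\end{itemize}

\emph{Step 1.} For $0\leq u\leq v$, let $K_t(u,v)$ consist of two type $t$ flows sharing a link of capacity $u+v$, where the first flow also has a private link of capacity $u$. We claim its allocation is $(u,v)$.

If not, by (A1) it is $(b,c)$ with $b<u\leq v<c$. Choose an integer $n\geq2$ with $\delta=(c-b)/n\leq u-b$. Name the two flows $0^+$ and $n^-$. For $0<k<n$, add a separate link of capacity $2(b+k\delta)$ carrying two type $t$ flows $k^-$ and $k^+$. The allocation is $x_{k^\pm}=b+k\delta$, and the vector $y_{k^\pm}=b+(k\pm1)\delta$ is also feasible. Exchanging the names $k^+$ and $(k+1)^-$, for all $0\leq k<n$, exchanges $x$ and $y$. So the renamed network has allocation $y$, and $x$ is feasible for it. This contradicts (a).

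\emph{Step 2.} Fix $N$ and $x=\Lambda(N)$. Let $D$ consist of the unit vectors $e_r$ and the vectors $e_r-e_s$ with $\tau(r)=\tau(s)$ and $x_r<x_s$. We claim that no sum $z=d_1+\dots+d_m$, with $m\geq1$ and $d_i\in D$, is a feasible direction at $x$.

Suppose $y=x+\epsilon z$ is feasible, with $\epsilon>0$ small. For each $d_i=e_r-e_s$, add a separate copy of $K_{\tau(r)}(y_r+\epsilon,y_s-\epsilon)$, and assign its first flow to $r$ and its second to $s$. For each $d_i=e_r$, add a type $\tau(r)$ flow alone on a link of capacity $y_r+\epsilon$, and assign it to $r$. Let $X$ be the allocation of the enlarged network, which is given by (b) and Step 1.

Group each $r$ with the flows assigned to it. Over this group, the entries of $X$ exceed $y_r$ by a total of $-\epsilon z_r+\epsilon z_r=0$. Let $Y$ give rate $y_r$ to every member of the group. Then $Y$ is feasible for the enlarged network. By (b) and (c), $Y$ is also the allocation when each group instead has one link, with capacity equal to the group's total rate under $X$. Since $X$ is feasible there, (a) gives $X=Y$. This is false on the added flows.

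\emph{Step 3.} Consider vectors $q=A^{\top}p-\nu$, where $p\geq0$ vanishes on links that are not full and $\nu\geq0$ vanishes on flows with $x_r>0$. Some such $q$ has $q\cdot d\geq1$ for all $d\in D$. Otherwise Farkas' lemma, applied to this system with integer coefficients, gives a direction excluded by Step 2.

Thus $q$ is positive, and $q_r>q_s$ whenever $\tau(r)=\tau(s)$ and $x_r<x_s$. We can therefore choose positive, strictly decreasing real functions $g_t$, possibly with jumps, such that $g_{\tau(r)}(v)>q_r$ for $v<x_r$ and $g_{\tau(r)}(v)<q_r$ for $v>x_r$. The sum in \eqref{support} is then less than $q\cdot z$, and $q\cdot z\leq0$.

Applying this to a disjoint union, we obtain, for each finite set $S$ of networks, real functions $g_t^S$ satisfying \eqref{support} on all members of $S$. Take an ultrafilter on these sets that contains $\{S:N\in S\}$ for every $N$. Let $\bF$ be the corresponding ultrapower of $\bR$, and let $g_t(v)$ be the class of $(g_t^S(v))_S$. Each required inequality holds on a set in the ultrafilter, and so holds in $\bF$.
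\end{proof}

Below, an \emph{interval} means a set $[u,v]$ with $0<u<v<\infty$. Its type $t$ \emph{mass} is
\[
\mu_t[u,v]=g_t(u)-g_t(v)>0.
\]
This measures how strongly a flow resists being moved across the interval.

\section{Scaling properties and fair rules}\label{sec:defs}
\begin{definition}
A rule is \emph{scalable} if $\Lambda(aN)=a\Lambda(N)$ for all $N$ and all $a>0$. It is \emph{upgrade safe} if there is an $\eta\in(0,1]$ such that
\begin{equation}\label{safe}
\Lambda(aN)\geq\eta\,\Lambda(N)\qquad\text{for all $N$ and all }a\in[1,1+\eta].
\end{equation}
\end{definition}
Scalability is the flow scalability of \cite{BWZ}, written in terms of capacities. Upgrade safety asks much less, since $\eta$ may be as small as we like.

\begin{definition}
A rule is \emph{starvation free} if all rates are positive whenever all capacities are positive. It is \emph{priority free} if this holds for networks with one link and two flows.
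\end{definition}
With a single type, every efficient rule is priority free.

We now define the rules that appear in the classification. Let $\varphi_1(v)=\log v$, let $\varphi_0(v)=v-v\log v$, and let $\varphi_\alpha(v)=\operatorname{sgn}(\alpha)v^{1-\alpha}/(1-\alpha)$ for all other real $\alpha$. These functions are strictly concave. Take weights $w_t>0$ and write $w_r=w_{\tau(r)}$. The \emph{$(\alpha,w)$-fair point} of a polytope $P\subset\bR_+^{\mR}$ is the unique maximizer of
\begin{equation}\label{objective}
\sum_rw_r\,\varphi_\alpha(x_r/w_r),
\end{equation}
where coordinates that vanish on all of $P$ are omitted. For $\alpha=\infty$ it is the unique point that lexicographically maximizes the increasing rearrangement of $(x_r/w_r)$. For $\alpha=-\infty$ it is the unique point that lexicographically minimizes the decreasing rearrangement.

\begin{definition}
For $0<\alpha\leq\infty$, the rule $F_{\alpha,w}$ chooses the $(\alpha,w)$-fair point of $\mC(N)$. For $-\infty\leq\alpha\leq\infty$, the rule $G_{\alpha,w}$ chooses the $(\alpha,w)$-fair point of the face $\mC^*(N)$ of $\mC(N)$ on which the throughput $\|x\|$ is largest.
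\end{definition}
For finite $\alpha$, the rule $F_{\alpha,w}$ is weighted $\alpha$-fairness, with weights $w_t^\alpha$ in the notation of \cite{MW,BWZ}. The rule $F_{\infty,w}$ is weighted max-min fairness.

\begin{remark}\label{rem:distinct}
For fixed $w$ these rules are all distinct, even on flows of one type. Take two unit links, one flow using both, and one local flow on each. The long flow receives $1/(1+2^{1/\alpha})$ under $F_{\alpha,w}$ and nothing under $G_{\alpha,w}$.

Next, let flow $1$ share a link of capacity $2$ with each of flows $3$ and $4$, and let flow $2$ share a link of capacity $3$ with each of them, giving four links. Then $G_{\alpha,w}$ allocates $(2-q,3-q,q,q)$, where $q$ is the power mean of order $-\alpha$ of $2-q$ and $3-q$. This $q$ is strictly decreasing in $\alpha$.
\end{remark}

\section{Upgrade safety and scalability}\label{sec:safe}
In this section we prove the dichotomy. It needs no assumption about starvation or priorities.

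\begin{theorem}\label{thm:safe}
For a coherent rule $\Lambda$ the following are equivalent.
\begin{itemize}
\item[i)] $\Lambda$ is scalable.
\item[ii)] $\Lambda(aN)\geq\Lambda(N)$ for all $N$ and all $a\geq1$.
\item[iii)] $\Lambda$ is upgrade safe.
\end{itemize}
\end{theorem}

We first build networks in which all rates move together at prescribed speeds. A \emph{lever} has a range $\sigma>0$ and finitely many items. Item $i$ has a type $t_i$, a base rate $b_i$, a nonzero integer speed $z_i$ and a positive integer multiplicity $m_i$. We require $b_i+z_is>0$ for $s\in[0,\sigma]$. The \emph{force} on the lever at scale $a$ is
\[
\Phi_a(s)=\sum_im_iz_i\,g_{t_i}\big(a(b_i+z_is)\big),\qquad s\in[0,\sigma].
\]
It is strictly decreasing in $s$.

\begin{lemma}\label{lem:lever}
Let the functions $g_t$ support $\Lambda$. For every lever there is a network $N$, whose flows are copies of the items, with the following property. For each $a>0$ there is a position $s(a)\in[0,\sigma]$ such that each copy of item $i$ receives $a(b_i+z_is(a))$ in $aN$. Moreover, $\Phi_a(s)>0$ for $s<s(a)$ and $\Phi_a(s)<0$ for $s>s(a)$.
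\end{lemma}
\begin{proof}
Take $m_i\max_l|z_l|$ copies of item $i$, each with a private link of capacity $\max(b_i,b_i+z_i\sigma)$. Whenever $z_i>0>z_l$, give every set consisting of $|z_l|$ copies of $i$ and $z_i$ copies of $l$ a link of capacity $|z_l|b_i+z_ib_l$.

By symmetry, the copies of $i$ receive a common rate in $aN$. Write it as $a(b_i+z_is_i)$. The capacity constraints then say that $s_i\leq\sigma$ if $z_i>0$, that $s_l\geq0$ if $z_l<0$, and that $s_i\leq s_l$ for each such pair. Let $s(a)$ be the largest of $0$ and the $s_i$ with $z_i>0$. The rates $a(b_i+z_is(a))$ are feasible and are at least the allocated rates. By efficiency they are equal to them.

Any other position $s$ is also feasible, so \eqref{support} gives $(s-s(a))\,\Phi_a\big((s+s(a))/2\big)<0$. Since $\Phi_a$ is decreasing, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Clearly i) implies ii), and ii) implies iii). Assume \eqref{safe}, and take $g_t$ from Proposition \ref{prop:support}. The idea is that a lever which moves at all under an upgrade can drive one fast item almost to zero. This can fail only if the fast item resists infinitely more strongly than the lever pushes, and we shall rule that out.

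Call $p\in\bF$ \emph{negligible} if $p\ll\mu_t[\eta c/2,4c]$ for every $t\in\mT$ and every $c>0$. Sums of negligible elements are negligible, and so is anything smaller in absolute value than a negligible element.

\emph{Step 1. If $a\in(1,1+\eta]$ and a lever has $\Phi_1(0)\leq0<\Phi_a(\sigma)$, then $\Phi_a(\sigma)$ is negligible.}

Fix $t$ and $c$. Choose an integer $k$ so large that $\sigma'=(1-\eta/(2a))c/k\leq\sigma$. Multiply all multiplicities by an integer $n$ and reduce the range to $\sigma'$. Add two type $t$ items with base rate $c$, multiplicity $1$, and speeds $-k$ and $k$. The new force at scale $b$ is
\[
\Psi_b(s)=n\Phi_b(s)-k\big[g_t(b(c-ks))-g_t(b(c+ks))\big].
\]
As $\Psi_1(0)\leq0$, the position at scale $1$ is $0$, where the added item of speed $-k$ has rate $c$. If the position at scale $a$ were $\sigma'$, this item would have rate $\eta c/2$, contrary to \eqref{safe}. Hence $\Psi_a(\sigma')<0$. Since $a(c+k\sigma')<4c$,
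\[
n\Phi_a(\sigma)\leq n\Phi_a(\sigma')<k\,\mu_t[\eta c/2,4c].
\]
Here $n$ is arbitrary and $k$ does not depend on it, which proves Step 1.

\emph{Step 2. No interval has negligible mass.}

Fix $t$. Let $O$ be the union of the interiors of the intervals of negligible type $t$ mass, and suppose $O$ is nonempty. By compactness, every interval inside $O$ has negligible mass. So $O$ contains no interval $[\eta c/2,4c]$, and a component $(u,v)$ of $O$ has $0<u<v<\infty$. An interval with $u$ or $v$ in its interior has non-negligible mass.

Choose $a\in(1,1+\eta]$ with $a<v/u$, so that $v/a$ and $au$ lie in $O$. For $s\in[0,\sigma]$ put
\[
I_s=[v/a-2\sigma+s,\;v/a+2\sigma-s],\qquad J_s=[u-\sigma-s,\;u+\sigma+s],
\]
with $\sigma$ so small that $I_0\subset O$ and $aJ_\sigma\subset O$. The four endpoints form a lever with speeds $\pm1$, whose force at scale $b$ is
\[
\Phi_b(s)=\mu_t(bI_s)-\mu_t(bJ_s).
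\]
The mass of $I_0$ is negligible, while $J_0$ has $u$ in its interior, so $\Phi_1(0)<0$. The mass of $aJ_\sigma$ is negligible, while $aI_\sigma$ has $v$ in its interior, so $\Phi_a(\sigma)$ is positive and not negligible. This contradicts Step 1.

\emph{Step 3. The rule is scalable.}

Suppose $x=\Lambda(N)$ and $x'=a^{-1}\Lambda(aN)$ differ, for some $N$ and some $a\in(1,1+\eta]$. Consider the vectors $z$ for which each entry of $(z,Az)$ has the same sign, positive, negative or zero, as the corresponding entry of $(x'-x,A(x'-x))$. They form a nonempty cone defined by rational linear conditions, so we may choose an integer $z$ among them. Take $\sigma>0$ so small that, entrywise,
\[
6\sigma|z|\leq|x'-x|,\qquad 6\sigma|Az|\leq|A(x'-x)|.
\]
Then $x+6\sigma z$ and $x'-6\sigma z$ lie in $\mC(N)$, because each of their rates and link loads lies between its values at $x$ and $x'$.

Form a lever of range $2\sigma$ with one item for each $r$ having $z_r\neq0$. This item has type $\tau(r)$, base rate $x_r+\sigma z_r$, speed $z_r$ and multiplicity $1$. By \eqref{support} in $N$, we have $\Phi_1(0)<0$. By monotonicity and \eqref{support} in $aN$,
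\[
\Phi_a(2\sigma)\geq\sum_{r:z_r\neq0}z_r\,g_{\tau(r)}\big(a(x'_r-3\sigma z_r)\big)>0.
\]
So $\Phi_a(\sigma)$ is positive and, by Step 1 with range $\sigma$, negligible. But it exceeds $\Phi_a(\sigma)-\Phi_a(2\sigma)$, which is a nonempty sum of masses. This contradicts Step 2.

The numbers $a$ with $\Lambda(aN)=a\Lambda(N)$ for all $N$ form a multiplicative group. It contains $[1,1+\eta]$, so it is $(0,\infty)$.
\end{proof}

\section{Scalability and weighted $\alpha$-fairness}\label{sec:class}
In this section we identify the scalable rules.

\begin{theorem}\label{thm:class}
For an allocation rule $\Lambda$ the following are equivalent.
\begin{itemize}
\item[i)] $\Lambda$ is coherent, priority free and scalable.
\item[ii)] For some weights $w$, either $\Lambda=F_{\alpha,w}$ with $0<\alpha\leq\infty$, or $\Lambda=G_{\alpha,w}$ with $-\infty\leq\alpha\leq\infty$.
\end{itemize}
\end{theorem}

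We reduce all types to one function $g$, find the possible shapes of $g$, and recover the rule from the shape.

\begin{lemma}\label{lem:weights}
Let the functions $g_t$ support a scalable, priority free rule. Fix a type $o$ and put $g=g_o$. There are weights $w_t>0$ such that
\begin{equation}\label{sandwich}
g_t(w_tu')<g(u)\quad\text{and}\quad g(u')<g_t(w_tu)\qquad\text{whenever }0<u<u',
\end{equation}
and the functions $g(\cdot/w_t)$ also support the rule.
\end{lemma}
\begin{proof}
On a single link, a type $t$ flow and a type $o$ flow receive positive rates in a fixed ratio $w_t$. So $(w_tv,v)$ is an allocation for every $v>0$. By \eqref{support}, $g_t(w_tv+\epsilon)<g(v-\epsilon)$ and $g(v+\epsilon)<g_t(w_tv-\epsilon)$ for small $\epsilon>0$. Taking $v\in(u,u')$ gives \eqref{sandwich}.

Now let $x$ and $z$ be as in \eqref{support}. For either sign of $z_r$, \eqref{sandwich} gives
\[
z_r\,g\big((x_r+z_r/2)/w_r\big)<z_r\,g_{\tau(r)}(x_r+z_r/4).
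\]
Sum over $r$ and apply \eqref{support} to $z/2$.
\end{proof}

For $0<u<v<v'$ and real $\alpha$, put
\[
H_\alpha(u,v,v')=\frac{\varphi_\alpha'(u)-\varphi_\alpha'(v)}{\varphi_\alpha'(u)-\varphi_\alpha'(v')},
\]
and let $H_\infty=1$ and $H_{-\infty}=0$. We say $g$ has \emph{shape $F_\alpha$}, where $0<\alpha\leq\infty$, if for all $u<v$,
\begin{equation}\label{shapeF}
\frac{g(v)}{g(u)}\approx\Big(\frac uv\Big)^{\alpha}.
\end{equation}
The right side is $0$ when $\alpha=\infty$. We say $g$ has \emph{shape $G_\alpha$}, where $-\infty\leq\alpha\leq\infty$, if for all $u<v<v'$,
\begin{equation}\label{shapeG}
\frac{g(v)}{g(u)}\approx1\qquad\text{and}\qquad\frac{g(u)-g(v)}{g(u)-g(v')}\approx H_\alpha(u,v,v').
\end{equation}
We write $\mu[u,v]=g(u)-g(v)$.

\begin{lemma}\label{lem:shape}
If the functions $g(\cdot/w_t)$ support a scalable rule, then $g$ has one of these shapes.
\end{lemma}
\begin{proof}
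We first show that comparisons survive a change of scale, after an arbitrarily small favourable perturbation. Let $c_i$ be finitely many nonzero rationals, and let $v_i,v_i'>0$ satisfy $c_i(v_i'-v_i)<0$. Then
\begin{equation}\label{invariance}
\sum_ic_i\,g(v_i)\geq0\quad\text{implies}\quad\sum_ic_i\,g(av_i')>0\quad\text{for all }a>0.
\end{equation}
To see this, we may take the $c_i$ to be integers. Fix a type $t$, and form the lever with speeds $c_i$, multiplicities $1$ and base rates $w_tv_i-c_i\sigma$. Choose $\sigma$ so small that each base rate lies between $w_tv_i$ and $w_tv_i'$. As $\Phi_1(\sigma)\geq0$, the position is $\sigma$ at scale $1$, and hence at every scale. Thus $\Phi_a(0)>0$, and monotonicity gives \eqref{invariance}.

Next we prove the second relation in \eqref{shapeG} for some $\alpha$. There are two cases.

\emph{Case 1: no two intervals satisfy $\mu(I)\ll\mu(J)$.} Then
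\[
h(s)=\operatorname{st}\frac{g(e^s)-g(1)}{g(1)-g(e)}
\]
is a strictly decreasing real function. Fix $d\in\bR$, and let $s_i$ be continuity points of $h(\cdot+d)$. Let the $c_i$ be rational with sum zero. Using \eqref{invariance} and letting the perturbation vanish, we find that $\sum_ic_ih(s_i)>0$ implies $\sum_ic_ih(s_i+d)\geq0$. By density this also holds for real $c_i$ with sum zero. The two linear functionals of $c$ are therefore proportional. That is, for some $b_d>0$ and $k_d\in\bR$,
\[
h(s+d)=b_dh(s)+k_d
\]
for all but countably many $s$. Taking one-sided limits, the jump of $h$ at $s+d$ is $b_d$ times its jump at $s$. As $h$ has a continuity point, it is continuous, and the identity holds for all $s$.

We finish with the iso-elastic argument of Pratt \cite{Pr}, as used in \cite{BWZ}. The monotone function $h$ is differentiable somewhere, hence everywhere, and $h'(s+d)=b_dh'(s)$. The function $b_d=h(d)-h(d+1)$ is continuous and satisfies $b_{d+d'}=b_db_{d'}$. So $b_d=e^{-\alpha d}$ for some real $\alpha$, and $h'(s)=h'(0)e^{-\alpha s}$. Integrating gives the required relation.

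\emph{Case 2: $\mu(I^*)\ll\mu(J^*)$ for some intervals $I^*$ and $J^*$.} Replacing $J^*$ by the closure of the heavier component of $J^*\setminus I^*$, we may assume their interiors are disjoint.

Write $B(s)=[e^{s-\epsilon},e^{s+\epsilon}]$. Let $I$ and $J$ be any intervals with disjoint interiors. For small $\epsilon$, some $B(s_0)$ with $s_0$ rational lies in the interior of $I$. Cut $J$ into $n$ pieces of logarithmic length less than $\epsilon$. The heaviest piece has mass at least $\mu(J)/n$, and it lies in the interior of $B(s_1)$ for some rational $s_1$ with $e^{s_1}\in J$. Put $d=s_1-s_0$. By \eqref{invariance}, for every rational $\lambda>0$,
\begin{equation}\label{shift}
\mu(I)\leq\lambda\mu(J)\quad\text{implies}\quad\mu(B(s))<n\lambda\,\mu(B(s+d))\quad\text{for all }s.
\end{equation}
The rational number $d$ is positive if $J$ is to the right of $I$, and negative otherwise.

Suppose $J^*$ is to the left of $I^*$. Then \eqref{shift} gives a rational $d<0$ with $\mu(B(s))\ll\mu(B(s+d))$ for all $s$. Suppose also that $\mu[u,v]\leq\lambda\mu[v,v']$ for some $u<v<v'$ and rational $\lambda$. Using one $\epsilon$ for both pairs, we get a rational $d'>0$ and a real $K$ with $\mu(B(s))<K\mu(B(s+d'))$ for all $s$. Choose positive integers with $md+m'd'=0$. Chaining the inequalities gives $\mu(B(0))\ll\mu(B(0))$, which is absurd.

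Hence $\mu[v,v']\ll\mu[u,v]$ for all $u<v<v'$, which is the required relation with $\alpha=\infty$. If $J^*$ is to the right of $I^*$, the mirror argument gives it with $\alpha=-\infty$.

\emph{Conclusion.} If $g(v)/g(u)\approx1$ for all $u<v$, then $g$ has shape $G_\alpha$. Otherwise $g(u_0)\geq\lambda g(v_0)$ for some $u_0<v_0$ and some rational $\lambda>1$. With $M=2v_0/u_0$, \eqref{invariance} gives $g(u)>\lambda g(Mu)$ for every $u$, and so $g(M^nu)<\lambda^{-n}g(u)$. Put $v'=M^nu$ in the relation just proved, take standard parts, and let $n\to\infty$. We obtain
\[
1-\operatorname{st}\frac{g(v)}{g(u)}=\lim_{v'\to\infty}H_\alpha(u,v,v')=
\begin{cases}1-(u/v)^\alpha&\text{if }\alpha>0,\\0&\text{if }\alpha\leq0.\end{cases}
\]
The pair $u_0,v_0$ excludes the second line. So $g$ has shape $F_\alpha$.
\end{proof}

\begin{lemma}\label{lem:identify}
Let the functions $g(\cdot/w_t)$ support $\Lambda$. If $g$ has shape $F_\alpha$ then $\Lambda=F_{\alpha,w}$, and if $g$ has shape $G_\alpha$ then $\Lambda=G_{\alpha,w}$.
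\end{lemma}
\begin{proof}
Let $x=\Lambda(N)$, let $x^*$ be the claimed allocation, and suppose $z=x^*-x\neq0$. Consider only flows with $z_r\neq0$. Put $v_r=(x_r+z_r/2)/w_r$, and choose $m_\pm$ with $0<m_-<v_r<m_+$ for all these flows. By \eqref{support},
\[
S=\sum_rz_r\,g(v_r)<0.
\]
For shape $G_\alpha$ we have $S/g(1)\approx\sum_rz_r$, so $\|x^*\|\leq\|x\|$. Hence $x\in\mC^*(N)$ and $\sum_rz_r=0$. For every shape, then, $x$ lies in the polytope of which $x^*$ is the fair point. We deduce that $S>0$, a contradiction.

Let $\alpha$ be finite. Divide $S$ by $g(1)$ for shape $F_\alpha$, and by $\mu[m_-,m_+]$ for shape $G_\alpha$. The standard part is a positive multiple of $\sum_rz_r\varphi_\alpha'(v_r)$. This is the derivative of \eqref{objective} at $(x+x^*)/2$ in the direction of its maximizer, so it is positive.

Let $\alpha=\infty$, and let $m$ be the least value of $x_r^*/w_r$ among these flows. Some flow $k$ attaining it has $z_k>0$, since otherwise $x^*-\epsilon z$ would be lexicographically better than $x^*$. Thus $v_k<m<v_r$ whenever $z_r<0$. For shape $F_\infty$ this gives $S\geq z_kg(v_k)-\|z\|g(m)>0$. For shape $G_\infty$ it gives
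\[
S=\sum_rz_r\,\mu[v_r,m_+]\geq z_k\,\mu[v_k,m]-\|z\|\,\mu[m,m_+]>0.
\]

Let $\alpha=-\infty$, and let $m$ be the greatest value of $x_r^*/w_r$. In the same way, some flow $k$ has $z_k<0$ and $v_r<m<v_k$ whenever $z_r>0$. Hence
\[
S=-\sum_rz_r\,\mu[m_-,v_r]\geq|z_k|\,\mu[m,v_k]-\|z\|\,\mu[m_-,m]>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
We first check that ii) implies i). The listed rules are efficient, and they divide a single link in proportion to the weights. Let $P$ be $\mC(N)$ or $\mC^*(N)$, as appropriate, and let $x$ be its fair point. The change in (A2) replaces $P$ by a subset containing $x$. The change in (A3) replaces $P$ by its slice through $x$, and a common coordinate affects none of our comparisons. Omitted coordinates matter only for $1\leq\alpha<\infty$, when they are exactly the zero coordinates of $x$, before and after either change. So the rules are coherent.

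For finite $\alpha$, scaling multiplies \eqref{objective} by a positive number and adds a term that is constant on $P$. For $\alpha=0$ this term is a multiple of $\|x\|$. The lexicographic orders are also unchanged by scaling. So the rules are scalable.

Conversely, i) implies ii) by Proposition \ref{prop:support} and Lemmas \ref{lem:weights}, \ref{lem:shape} and \ref{lem:identify}.
\end{proof}

We can now state the characterization announced in the introduction.

\begin{corollary}\label{cor:main}
A rule is coherent, starvation free and upgrade safe iff it is $F_{\alpha,w}$ for some weights $w$ and some $0<\alpha\leq\infty$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:safe} and \ref{thm:class}. The rules $G_{\alpha,w}$ starve the long flow in Remark \ref{rem:distinct}. The rules $F_{\alpha,w}$ are starvation free: for finite $\alpha$ because $\varphi_\alpha'(0+)=\infty$, and for $\alpha=\infty$ because the least weighted rate is maximized.
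\end{proof}

\begin{remark}
Each part of coherence is needed in Corollary \ref{cor:main}. Max-min fairness with rates capped at $1$ fails only (A1). Proportional fairness with weights equal to route lengths fails only (A2). The $\alpha$-fair rule with $\alpha$ equal to the number of flows fails only (A3). Rules with strict priorities between types are covered by Theorem \ref{thm:safe}, but we have not classified them.
\end{remark}

\section{Total throughput and weighted $\alpha$-fairness}\label{sec:through}
Theorem \ref{thm:safe} concerns the loss of a single flow. Under a mild condition on the utilities, the loss can be almost all of the traffic in the network.

\begin{theorem}\label{thm:through}
Let $\Lambda$ maximize a sum of utility functions $U_t$, with $U_t'(v)\to0$ as $v\to\infty$ for each $t$. Exactly one of the following holds.
\begin{itemize}
\item[i)] There are weights $w$ and an $\alpha\in(0,\infty)$ with $U_t'(v)=(v/w_t)^{-\alpha}$ for all $t$ and $v$.
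\item[ii)] There is a $\beta\geq1$ such that, for every $a>1$ that is not an integer power of $\beta$ and every $\epsilon>0$, some network has $\|\Lambda(aN)\|<\epsilon\|\Lambda(N)\|$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly i) excludes ii). Let $\Gamma$ be the group of $a>0$ with $\Lambda(aN)=a\Lambda(N)$ for all $N$. The unique maximizer $\Lambda(aN)$ is continuous in $a$, so $\Gamma$ is closed. Hence $\Gamma$ is either $(0,\infty)$ or the set of integer powers of some $\beta\geq1$.

Suppose $\Gamma=(0,\infty)$. Since the slopes vanish at infinity, two flows on a large enough link both receive positive rates. So $\Lambda$ is priority free. Apply Lemmas \ref{lem:weights} and \ref{lem:shape} with $\bF=\bR$, where $\approx$ is equality. As $0<g(v)/g(u)<1$ for $u<v$, the shape is $F_\alpha$ with $\alpha$ finite. By \eqref{sandwich} and continuity, $U_t'=g(\cdot/w_t)$. Rescaling the weights gives i).

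Otherwise take $a>1$ outside $\Gamma$, and a network $N$ for which $x=\Lambda(N)$ and $x'=a^{-1}\Lambda(aN)$ differ. By efficiency, $x_r'>x_r$ for some flow $r$. Form $N_k$ by replacing each flow with $k$ copies, multiplying the capacities by $k$, and adding $M$ links of capacity $kx_r'$. Each new link carries all copies of $r$ and one new local flow of a fixed type $t$.

Let $b\in\{1,a\}$. In $bN_k$ the copies of flow $i$ receive a common rate $by_i$, where $y$ maximizes
\[
\sum_iU_{\tau(i)}(by_i)+\frac Mk\,U_t\big(bk(x_r'-y_r)\big)\quad\text{over}\quad y\in\mC(N),\ y_r\leq x_r'.
\]
The first term has a unique maximizer $y^*$, which is $x$ if $b=1$ and $x'$ if $b=a$. As $k\to\infty$, the second term is at most $o(1)$ uniformly in $y$, and it tends to zero at $\theta y^*$ for every $\theta\in(0,1)$. Comparing with these points and letting $\theta\uparrow1$ shows that every limit point of $y$ maximizes the first term. So $y\to y^*$, and
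\[
\lim_{k\to\infty}\frac{\|\Lambda(aN_k)\|}{\|\Lambda(N_k)\|}=\frac{a\|x'\|}{\|x\|+M(x_r'-x_r)}.
\]
This is less than $\epsilon$ for large $M$.
\end{proof}

For example, ii) holds for $\log(1+v)$ and for the arctangent utility used to model TCP Reno \cite{Lo}. The condition at infinity cannot simply be dropped. For $U(v)=v+\log v$, the vector $a^{-1}\Lambda(aN)$ maximizes $a\|x\|+\sum_r\log x_r$, so its throughput is nondecreasing in $a$.

\section{Scaling limits and weighted $\alpha$-fairness}\label{sec:limits}
An allocation that is not scalable may become so in a limit. The limit of $a^{-1}\Lambda(aN)$ as $a\to\infty$ describes very fast links. The limit as $a\to0$ is the one needed for a fluid model, since replacing each flow by $k$ copies gives these copies a total rate of $k\Lambda(k^{-1}N)$.

\begin{theorem}\label{thm:limits}
Let $U$ be a utility function, let $w$ be weights, and let $\Lambda$ maximize $\sum_rw_rU(x_r/w_r)$. Let $a\to0$ throughout, or let $a\to\infty$ throughout. The following are equivalent.
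\begin{itemize}
\item[i)] $a^{-1}\Lambda(aN)$ converges for every network $N$.
\item[ii)] With $g(v)$ replaced by $U'(av)$ and $\approx$ replaced by convergence, either \eqref{shapeF} holds for some $0<\alpha\leq\infty$, or \eqref{shapeG} holds for some $-\infty\leq\alpha\leq\infty$.
\end{itemize}
The limit is then $F_{\alpha,w}$ or $G_{\alpha,w}$, respectively. Each of these rules is the limit, at $0$ or at $\infty$, for some $U$.
\end{theorem}
\begin{proof}
Let $\mU$ be an ultrafilter on $(0,\infty)$ converging to the chosen end, and let $\bF$ be the corresponding ultrapower. Let $g(v)\in\bF$ be the class of $(U'(av))_a$. Put $x^a=a^{-1}\Lambda(aN)$. By compactness, $x=\Lambda^{\mU}(N)=\lim_{\mU}x^a$ exists, and this defines an allocation rule.

The functions $g(\cdot/w_t)$ support $\Lambda^{\mU}$. Indeed, let $z\neq0$ and $x+z\in\mC(N)$. The direction $z$ respects the constraints that are tight at $x$, and all other constraints are slack at $x+z/2$. So $x^a+z/2$ is feasible when $x^a$ is close to $x$. For such $a$, summing over $z_r\neq0$,
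\[
\sum_rz_r\,U'\big(a(x_r+z_r/2)/w_r\big)\leq\sum_rz_r\,U'\big(a(x_r^a+z_r/4)/w_r\big)<0.
\]
The first inequality holds once $|x_r^a-x_r|\leq|z_r|/4$, and the second is \eqref{support} in $aN$.

If ii) holds, $g$ has the same shape for every $\mU$. By Lemma \ref{lem:identify} all the rules $\Lambda^{\mU}$ equal the stated limit, which gives i).

If i) holds, every $\Lambda^{\mU}$ is the limit rule. This rule is scalable, because $a^{-1}\Lambda(abN)=b\,(ab)^{-1}\Lambda(abN)$. By Lemma \ref{lem:shape}, $g$ has one of the shapes. By Lemma \ref{lem:identify} and Remark \ref{rem:distinct}, the shape does not depend on $\mU$. The ratios in ii) thus have the same limit along every such ultrafilter, so they converge.

For the last claim, the following choices of $U'(v)$ satisfy ii).
\begin{itemize}
\item As $a\to0$, take $v^{-\alpha}$ for $F_{\alpha,w}$ with $\alpha$ finite, and $e^{1/v}$ for $F_{\infty,w}$.
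\item As $a\to0$, take $\log(1+1/v)$ for $G_{0,w}$, take $1/(1+v^{-\alpha})$ for $G_{\alpha,w}$ with $-\infty<\alpha<0$, and take $1-e^{-1/v}$ for $G_{-\infty,w}$.
\item As $a\to\infty$, take $1+v^{-\alpha}$ for $G_{\alpha,w}$ with $0<\alpha<\infty$, and $1+e^{-v}$ for $G_{\infty,w}$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The first alternative in ii) is regular or rapid variation of $U'$. For finite $\alpha$, the second is slow variation together with de Haan's condition on increments \cite{BGT}. Both occur for $U=\arctan$. Its limit for fast links is $F_{2,w}$, the usual TCP fairness, while its limit for many flows is $G_{-2,w}$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Af} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review} 8 (1967), 67--77.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
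\bibitem{BWZ} S. Borst, N. Walton and B. Zwart. Network iso-elasticity and weighted $\alpha$-fairness. \emph{Performance Evaluation} 70 (2013), 995--1000. arXiv:1201.2292.
\bibitem{GW} H.~C. Gromoll and R.~J. Williams. Fluid limits for networks with bandwidth sharing and general document size distributions. \emph{Annals of Applied Probability} 19 (2009), 243--280.
\bibitem{KMT} F.~P. Kelly, A.~K. Maulloo and D.~K.~H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society} 49 (1998), 237--252.
\bibitem{LKCS} T. Lan, D. Kao, M. Chiang and A. Sabharwal. An axiomatic theory of fairness in network resource allocation. \emph{Proceedings of IEEE INFOCOM}, 2010.
\bibitem{Le} T. Lensberg. Stability and collective rationality. \emph{Econometrica} 55 (1987), 935--961.
\bibitem{Lo} S.~H. Low. A duality model of TCP and queue management algorithms. \emph{IEEE/ACM Transactions on Networking} 11 (2003), 525--536.
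\bibitem{MW} J. Mo and J. Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking} 8 (2000), 556--567.
\bibitem{Mo} H. Moulin. \emph{Axioms of Cooperative Decision Making}. Cambridge University Press, 1988.
\bibitem{Na} J.~F. Nash. The bargaining problem. \emph{Econometrica} 18 (1950), 155--162.
\bibitem{Pr} J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica} 32 (1964), 122--136.
\bibitem{TWL} A. Tang, J. Wang and S.~H. Low. Counter-intuitive throughput behaviors in networks under end-to-end control. \emph{IEEE/ACM Transactions on Networking} 14 (2006), 355--368.
\bibitem{TWLC} A. Tang, J. Wang, S.~H. Low and M. Chiang. Equilibrium of heterogeneous congestion control: existence and uniqueness. \emph{IEEE/ACM Transactions on Networking} 15 (2007), 824--837.
\end{thebibliography}

\end{document}
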